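# Global Cubic Convergence of Complex Fixed-Point Algorithms for Groups of Arbitrarily Dependent Sources

Claude

*Autonomous unpublished manuscript*

Douglas proved that, for independent sources, his kurtosis-based fixed-point algorithm for noncircular complex mixtures converges exactly as real-valued FastICA does. We prove global convergence when the sources only form independent groups of unknown sizes, with arbitrary dependence inside each group. If any output has nonzero kurtosis, then the unmodified algorithm isolates one group with cubic order from almost every start, even when its coefficient vector moves chaotically forever. An exact identity, valid at every iteration $t$, bounds the average crosstalk by $B\,3^{-t}$. The constant $B$ depends only on the group sizes and is optimal for equal sizes. We also treat finite data records and sequential deflation. The results apply equally to a second update, which extracts any source having a nonzero fourth-order cumulant, even if its kurtosis vanishes.

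## 1. INTRODUCTION

Blind source separation starts from measurements

$$\mathbf x(k)=\mathbf A\mathbf s(k),\tag{1}$$

in which neither the invertible $(m\times m)$ matrix $\mathbf A$ nor the source vector $\mathbf s(k)$ is known. For independent real sources, the kurtosis-based FastICA algorithm [1] converges globally and cubically. Douglas [2] extended it to noncircular complex sources. His main result [2, Theorem 6] states that, for independent sources and infinitely many samples, the amplitudes of the combined system coefficients follow the real-valued recursion. For that recursion, the average interchannel interference (ICI) eventually falls by a factor of three per iteration [3, 4].

Later work covers local stability for other complex contrasts [5], robust convergence for orthogonally decomposable tensors and functions [6, 7], sample complexity [8], and the local maxima of the fourth-power criterion on the orthogonal group [9]. The most general global result of this kind that we know is that of [7], where the contrast must be a sum of functions of single coordinates, each satisfying a convexity condition.

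Now suppose that only groups of sources are independent. This happens, for instance, when sources share a fading gain, or when a signal is received together with its conjugate image. Cardoso [10] suggested that ordinary independent component analysis should still find the groups. For minimizers of an entropy criterion, this was proved in [11] under conditions such as spherical symmetry. A related property of kurtosis maximizers is known for convolutive mixtures [12]. There are also algorithms designed specifically for block structure [13–15]. None of these results describes the FastICA iteration. That iteration is a symmetric tensor power method, which without convexity need be neither monotone nor convergent [16]. A classification of its fixed points therefore cannot settle its behavior.

In this paper, we improve [2, Theorem 6] in three ways.

(i) We remove independence within groups and put no structural assumption in its place. Global cubic separation survives (Theorem 2).

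(ii) We turn the factor-of-three rule into an exact identity and into bounds that hold at every iteration, uniformly over all source distributions (Theorem 3).

(iii) With a second update, we cover sources whose kurtosis is zero but whose other fourth-order cumulants are not all zero (Corollary 1).

Theorems 4 and 5 extend the analysis to finite records and to multiple outputs. Our method compares the growth rates of the groups without determining the motion inside them. These rates are the Green functions of complex dynamics [17], from which we borrow the idea. We prove the properties that we need directly.

## 2. ON GROUPS OF COMPLEX-VALUED RANDOM VARIABLES

Let $\mathbf s$ consist of $r\ge2$ mutually independent subvectors $\mathbf s^{(i)}\in\mathbb C^{d_i}$, where $\sum_i d_i=m$. Each has zero mean, finite fourth moments, and nonsingular covariance. After absorbing the covariances into $\mathbf A$, we have $E\{\mathbf s\mathbf s^H\}=\mathbf I$. The pseudocovariances are unrestricted. The model of [2] is the case $d_1=\cdots=d_r=1$.

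An output has the form $y=\mathbf c^T\mathbf s$, with $\mathbf c$ partitioned as $\mathbf s$ is. We measure separation by

$$p_i=\frac{\|\mathbf c^{(i)}\|^2}{\|\mathbf c\|^2},\qquad \mathrm{ICI}=\frac{1-\max_i p_i}{\max_i p_i},\qquad \chi=1-\sum_{i=1}^r p_i^2.\tag{2}$$

Both the ICI and the *crosstalk* $\chi$ vanish exactly when $y$ involves a single group, and $1-\max_ip_i\le\chi\le2(1-\max_ip_i)$. The model leaves the basis within each group undetermined.

For a zero-mean variable, let $\kappa[y]=E\{|y|^4\}-2(E\{|y|^2\})^2-|E\{y^2\}|^2$. Writing $y_R=\operatorname{Re}y$, we consider two contrasts:

$$\text{(I)}\quad f(\mathbf c)=\kappa[y],\qquad\qquad\text{(II)}\quad f(\mathbf c)=\kappa[y_R].\tag{3}$$

Each is a real quartic form on $\mathbb C^m$, viewed as a Euclidean space with inner product $\operatorname{Re}(\mathbf a^H\mathbf b)$. Gradients refer to this inner product.

Let $f_i$ be the restriction of $f$ to group $i$. Call the group *active* if $f_i$ is not identically zero. We assume throughout that at least one group is active, so that

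$$M=\max_{\|\mathbf c\|=1}|f(\mathbf c)|>0.$$

Without this assumption, the limiting updates below vanish identically.

## 3. FIXED-POINT ALGORITHMS FOR EXTRACTING A SINGLE GROUP

### 3.1. Preliminaries

Let $\widehat E$ denote the average over $N$ samples. Prewhiten the measurements to obtain $\mathbf v$ with $\widehat E\{\mathbf v\mathbf v^H\}=\mathbf I$, and put $\widehat{\mathbf P}=\widehat E\{\mathbf v\mathbf v^T\}$. For a unit vector $\mathbf w_t$ and $y=\mathbf w_t^T\mathbf v$, the updates for contrasts I and II are

$$\widetilde{\mathbf w}_t=\widehat E\{|y|^2y\,\mathbf v^*\}-2\mathbf w_t-\widehat{\mathbf P}^*\mathbf w_t^*\,[\mathbf w_t^T\widehat{\mathbf P}\mathbf w_t],\tag{4}$$

$$\widetilde{\mathbf w}_t=\widehat E\{y_R^3\,\mathbf v^*\}-\tfrac34\big(1+\operatorname{Re}[\mathbf w_t^T\widehat{\mathbf P}\mathbf w_t]\big)\big(\mathbf w_t+\widehat{\mathbf P}^*\mathbf w_t^*\big),\tag{5}$$

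respectively. Each is followed by $\mathbf w_{t+1}=\operatorname{dir}(\widetilde{\mathbf w}_t)$, where $\operatorname{dir}(\mathbf a)=\mathbf a/\|\mathbf a\|$.

Update (4) is [2, (51)], and it includes the strong-uncorrelated version [2, (46)]. Update (5) applies the cumulant gradient of [1] to the real part of the output. Neither uses the number or sizes of the groups.

Their common structure is given by the next theorem, which is proved in Appendix A.

**Theorem 1.** *When sample averages are replaced by expectations, either update acts on the combined coefficient vector as*

$$\mathbf c_{t+1}=\operatorname{dir}(F(\mathbf c_t)),\qquad F(\mathbf c)=\tfrac14\nabla f(\mathbf c)=\big(F_1(\mathbf c^{(1)}),\ldots,F_r(\mathbf c^{(r)})\big),\tag{6}$$

*where $F_i=\frac14\nabla f_i$.*

### 3.2. Global convergence of the single-unit algorithms

Write $F_i^t$ for the $t$-fold composition of $F_i$, and write $p_{it}$, $\mathrm{ICI}_t$, and $\chi_t$ for the quantities (2) along (6). We use $\ln0=-\infty$. The proof of our main result is in Appendix B.

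**Theorem 2.** *For almost every unit vector $\mathbf c_0$, iteration (6) is defined for all $t$, and the limits*

$$G_i=\lim_{t\to\infty}3^{-t}\ln\|F_i^t(\mathbf c_0^{(i)})\|\tag{7}$$

*exist. They are finite and distinct for active groups and equal $-\infty$ for the others. If $i_*$ is the index of the largest, then $p_{i_*t}\to1$ and*

$$\lim_{t\to\infty}3^{-t}\ln\mathrm{ICI}_t=-2\Big(G_{i_*}-\max_{i\ne i_*}G_i\Big)<0.\tag{8}$$

*Thus, the order of separation is exactly three if at least two groups are active. If only one is active, separation takes one step. Every active group is selected on a set of starts of positive measure.*

*Remark 1.* The conclusion cannot be strengthened to convergence of $\mathbf c_t$, even up to a phase; see Example 2.

### 3.3. Average convergence of the single-unit algorithms

Let $\gamma_1,\ldots,\gamma_r$ be independent gamma variables with shapes $d_1,\ldots,d_r$ and unit scale. Define

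$$B=E\Big\{\max_i(\gamma_i-d_i)\Big\},\qquad\beta=E\Big\{\max_i(\gamma_i-d_i)_+\Big\},$$

where $a_+=\max(a,0)$. These constants depend only on the group sizes. With $d=\max_id_i$, they satisfy

$$B\le\beta\le\min\Big\{\sqrt m,\ \sqrt{2d\ln(r+1)}+\ln(r+1)\Big\}.\tag{9}$$

Appendix C proves (9) and the following theorem.

**Theorem 3.** *Let $\mathbf c_0$ be uniform on the unit sphere. For all $t\ge0$ and $0<\varepsilon\le1$,*

$$E\{\chi_t\}=3^{-t}\,E\Big\{\sum_{i=1}^rp_{it}\,(m\,p_{i0}-d_i)\Big\}\le B\,3^{-t},\tag{10}$$

$$\Pr\{\mathrm{ICI}_t>\varepsilon\}\le\beta\,3^{-t}\ln(r/\varepsilon).\tag{11}$$

*If at least two groups are active, then*

$$\lim_{t\to\infty}3^tE\{\chi_t\}=\lim_{t\to\infty}3^tE\{\mathrm{ICI}_t\}=E\{m\,p_{i_*0}-d_{i_*}\}\in(0,B].\tag{12}$$

*For groups of equal size, some source distributions attain the value $B$ in (12).*

By (11), an ICI of at most $\varepsilon$ is reached with probability at least $1-\delta$ as soon as $3^t\ge\beta\delta^{-1}\ln(r/\varepsilon)$. For bounded group sizes and fixed $\varepsilon$ and $\delta$, this takes $O(\log\log m)$ iterations, however weak or unequal the kurtoses are.

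**Corollary 1.** *Let all $m$ sources be independent.*

(a) *For update (4), $F_i(c)=\kappa[s_i]\,|c|^2c$, which is the recursion of [2, Theorem 6].*

(b) *For update (5), a source $s$ is active if and only if at least one of*

$$\kappa_{22}=\operatorname{cum}(s,s,s^*,s^*),\quad\kappa_{31}=\operatorname{cum}(s,s,s,s^*),\quad\kappa_{40}=\operatorname{cum}(s,s,s,s)$$

*is nonzero. Update (4) requires $\kappa_{22}\ne0$.*

(c) *For either update, a uniform start, and every $t\ge0$,*

$$E\{\chi_t\}\le\Big(\frac12+\frac13+\cdots+\frac1m\Big)3^{-t},$$

*and no smaller constant is valid for all source distributions.*

*Remark 2.* The proofs of Theorems 2 and 3 also apply to real-valued FastICA. One replaces $d_i$ and $m$ by $d_i/2$ and $m/2$ in the gamma shapes and in (9)–(12).

### 3.4. Finite data records

Chaotic motion amplifies estimation errors, so the finite-sample behavior needs its own argument. Appendix D shows that separation outpaces this amplification.

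**Theorem 4.** *Fix a source distribution with finite eighth moments. Run (4) or (5) on one record of $N$ i.i.d. samples, from a uniform start independent of the data. Let $\widehat{\mathrm{ICI}}_t$ be the ICI of the resulting output.*

(a) *For $L>0$, $0<\alpha<1$, and $t_N=\lceil\log_3(L\ln N)\rceil$,*

$$\limsup_{N\to\infty}\Pr\big\{\widehat{\mathrm{ICI}}_{t_N}>N^{-1+\alpha}\big\}\le\beta/L.$$

(b) *Suppose also that, for each active group, $F_i$ vanishes only at the origin. If $3^{\tau_N}/\ln N\to\infty$, then $\sup_{t\ge\tau_N}\widehat{\mathrm{ICI}}_t=O_P(1/N)$.*

The extra condition in (b) fails only when zero is a critical value of an active $f_i$ on its unit sphere.

## 4. FIXED-POINT ALGORITHMS FOR SEPARATING ALL GROUPS

We now consider the sequential algorithm CFPA1 of [2], with random starts and prescribed iteration counts. To allow for estimation errors, let the implemented map $\widehat F$ satisfy $\|\widehat F(\mathbf c)-F(\mathbf c)\|\le\eta M$ on the unit sphere.

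Draw independent standard circular Gaussian vectors $\mathbf z_1,\ldots,\mathbf z_m$. At stage $k$, let $\widehat\Pi_k$ project onto the complex orthogonal complement of the earlier outputs $\widehat{\mathbf u}_1,\ldots,\widehat{\mathbf u}_{k-1}$. In combined coordinates, the stage is

$$\widehat{\mathbf a}_0=\operatorname{dir}(\widehat\Pi_k\mathbf z_k),\qquad\widehat{\mathbf a}_{t+1}=\operatorname{dir}\big(\widehat\Pi_k\widehat F(\widehat{\mathbf a}_t)\big),\qquad\widehat{\mathbf u}_k=\widehat{\mathbf a}_{T_k}.\tag{13}$$

Here $\operatorname{dir}(\mathbf 0)$ may be any unit vector in the range of $\widehat\Pi_k$. Let $\mu_k$ be the maximum of $|f|/M$ over unit vectors in this range. It measures the contrast remaining at stage $k$.

Call the mixture *regular* if the inactive groups have total size at most one and

$$\nu=\frac1M\min_{i\ \mathrm{active}}\ \min_{\|\mathbf c^{(i)}\|=1}\ \max_\theta\big|f_i(e^{j\theta}\mathbf c^{(i)})\big|>0,$$

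where $j=\sqrt{-1}$. For contrast I, $\nu>0$ means that every nonzero combination within an active group has nonzero kurtosis. For independent sources, $\nu>0$ holds automatically for either contrast. In particular, the mixtures of [2] are regular.

The proof of the next theorem is in Appendix E.

**Theorem 5.** *Let $\varepsilon,\delta,\mu\in(0,1]$ and $q=3m^2/\delta$. Choose positive integers $D$ and $T$ with*

$$3^D\ge5q^2,\qquad3^T\ge4qT\ln\frac{2q}{\varepsilon\mu}.\tag{14}$$

*Put $T_k=T+(m-k)D$, and suppose that $\eta\le\exp(-3^{T+mD}/(4q))$. With probability at least $1-\delta$, the following statements hold.*

(a) *Every output $\widehat{\mathbf u}_k$ with $\mu_k\ge\mu$ has ICI at most $\varepsilon$.*

(b) *If the mixture is regular and $\mu\le\nu$, then all $m$ outputs have ICI at most $\varepsilon$, and group $i$ dominates exactly $d_i$ of them.*

*For update (4), a regular mixture, and $\eta=0$, equal iteration counts suffice:*

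(c) *Take $T_1=\cdots=T_m=T$. For almost every $(\mathbf z_1,\ldots,\mathbf z_m)$ and all sufficiently large $T$, the conclusion of (b) holds with $\varepsilon=\exp(-3^T/(2T^2))$.*

*Remark 3.* Part (a) needs no regularity: deflation separates for as long as contrast remains. Since $\eta\to0$ as $N\to\infty$ (Appendix D), the theorem also yields consistency. We have not optimized the tolerance on $\eta$, and it is not a practical sample-size bound.

## 5. EXAMPLES

Let $\zeta$ equal $0$ with probability $1/2$ and each of $\pm\sqrt2$, $\pm j\sqrt2$ with probability $1/8$. Then $E\{|\zeta|^2\}=1$, $E\{\zeta^2\}=0$, $\kappa_{22}=\kappa_{31}=0$, and $\kappa_{40}=2$.

*Example 1 (zero kurtosis).* Let the sources be independent copies of $\zeta$. The limiting form of (4) is identically zero. Update (5) has $F_i(c)=(c^*)^3/4$, and by Theorem 5(b) it separates all $m$ sources.

*Example 2 (chaotic iterates).* Let every group be an independent copy of $[\zeta\ \ \zeta^*]^T$, and use (4). For $\mathbf c^{(i)}=[a\ \ b]^T$,

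$$f_i=4\operatorname{Re}[a^2(b^*)^2],\qquad F_i=2\,[a^*b^2\ \ a^2b^*]^T.$$

The ratio $\omega=a/b$ is sent to $\omega^*/\omega^2$. Its modulus is inverted, and its angle is multiplied by $-3$. This circle map is ergodic, so for almost every start the angle is equidistributed. Hence $\mathbf c_t$ has no limit, even up to a phase, and the output kurtosis changes sign infinitely often. Nevertheless, $F_i$ cubes the quantity $2|ab|$, and (8) holds with $G_i=\frac12\ln(2|ab|)$ evaluated at the start.

*Example 3 (shared fading).* Let $\mathbf s^{(i)}=\sigma_i\mathbf n_i$, where $\mathbf n_i$ is standard circular Gaussian and $\sigma_i$ is an independent real gain with $E\{\sigma_i^2\}=1$ and $0<\operatorname{Var}(\sigma_i^2)<\infty$. Contrast I is $f_i=2\operatorname{Var}(\sigma_i^2)\|\mathbf c^{(i)}\|^4$. This mixture is regular, as is every mixture with the same group sizes and sufficiently close fourth-order cumulants.

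## 6. CONCLUSIONS

The global cubic separation achieved by the algorithm of [2] needs only independence between groups. It persists when the iterates do not converge, and its average rate obeys bounds that do not involve the source distributions. The analysis extends to finite records, to sequential deflation, and to an update that uses all fourth-order cumulants. We make no claim about symmetric orthogonalization.

## APPENDICES

## A. PROOF OF THEOREM 1

With exact whitening, $\mathbf v=\boldsymbol\Gamma\mathbf s$ for a unitary $\boldsymbol\Gamma$, and $\mathbf c=\boldsymbol\Gamma^T\mathbf w$. Put $\mathbf P=E\{\mathbf v\mathbf v^T\}$. Then

$$E\{|y|^2\}=1,\quad E\{y^2\}=\mathbf w^T\mathbf P\mathbf w,\quad E\{y\mathbf v^*\}=\mathbf w,\quad E\{y^*\mathbf v^*\}=\mathbf P^*\mathbf w^*.$$

A fourth cumulant of zero-mean variables is their fourth moment minus the three products of paired second moments. The right-hand sides of (4) and (5) are therefore $\operatorname{cum}(y,y,y^*,\mathbf v^*)$ and $\operatorname{cum}(y_R,y_R,y_R,\mathbf v^*)$. Multiplication by $\boldsymbol\Gamma^T$ replaces $\mathbf v^*$ by $\mathbf s^*$. Call the resulting vector $F(\mathbf c)$.

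The contrasts are $\operatorname{cum}(y,y,y^*,y^*)$ and $\operatorname{cum}(y_R,y_R,y_R,y_R)$. By multilinearity, the derivative of either in the direction $\mathbf h$ is $4\operatorname{Re}[\mathbf h^HF(\mathbf c)]$. Thus $F=\nabla f/4$. Cumulants add over independent summands, so $f(\mathbf c)=\sum_if_i(\mathbf c^{(i)})$, and (6) follows. □

## B. PROOF OF THEOREM 2

The convergence arguments here and in Appendix C apply to any nonzero sum of real quartic forms on mutually orthogonal complex subspaces. Appendix E uses this generality.

Banach's theorem [18] states that a symmetric multilinear form on a real Euclidean space attains its norm with all arguments equal. For a quartic form $f$, with $M$ and $F$ as above, it gives

$$\|F(\mathbf a)\|\le M\|\mathbf a\|^3,\qquad\|F(\mathbf a)-F(\mathbf b)\|\le3M\|\mathbf a-\mathbf b\|\quad(\|\mathbf a\|,\|\mathbf b\|\le1).\tag{B.1}$$

There is no matching lower bound, because $F$ may vanish on the sphere. The next lemma controls the visits of an orbit to the vicinity of such zeros.

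**Lemma 1.** *Let $f$ be a nonzero quartic form on $\mathbb R^n$, and let $\mathbf c_0$ be uniform on the sphere. Almost surely, $\mathbf c_{t+1}=\operatorname{dir}(F(\mathbf c_t))$ is defined for all $t$. Moreover, the quantities*

$$\ell_t=\ln\frac{M}{\|F(\mathbf c_t)\|}\ge0,\qquad S=\sum_{t\ge0}3^{-t-1}\ell_t$$

*satisfy $E\{S\}\le\frac12\ln(4n)$.*

*Proof.* Scale $f$ so that $M=1$, and choose a unit vector $\mathbf u$ with $|f(\mathbf u)|=1$. The Lagrange condition gives $F(\mathbf u)=\pm\mathbf u$, so $F^t(\mathbf u)=\pm\mathbf u$.

Take $\mathbf c_0=\operatorname{dir}(\mathbf z)$ with $\mathbf z$ standard real Gaussian. Write $\mathbf z=\mathbf z'+\xi\mathbf u$, where $\mathbf z'\perp\mathbf u$ and $\xi$ is standard normal and independent of $\mathbf z'$. For fixed $\mathbf z'$, the polynomial $\xi\mapsto\mathbf u^TF^t(\mathbf z'+\xi\mathbf u)$ has degree $3^t$ and leading coefficient $\pm1$. If $\rho_l$ are its complex roots, then

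$$\|F^t(\mathbf z)\|\ge\prod_{l=1}^{3^t}|\xi-\operatorname{Re}\rho_l|.$$

In particular, $F^t(\mathbf z)\ne\mathbf 0$ almost surely.

Among intervals of a given length, the centered one has the largest Gaussian probability. Hence, for every real $a$,

$$E\{\ln|\xi-a|\}\ge E\{\ln|\xi|\}=-0.635\ldots>-\ln2.$$

It follows that $E\{3^{-t}\ln\|F^t(\mathbf z)\|\}\ge-\ln2$.

Homogeneity gives $\ln\|F^{t+1}(\mathbf z)\|=3\ln\|F^t(\mathbf z)\|-\ell_t$, and so

$$3^{-t}\ln\|F^t(\mathbf z)\|=\ln\|\mathbf z\|-\sum_{\tau<t}3^{-\tau-1}\ell_\tau.\tag{B.2}$$

Take expectations, use $E\{\ln\|\mathbf z\|\}\le\frac12\ln n$, and apply monotone convergence. □

Now apply the lemma to each active $f_i$, whose maximum modulus on the sphere we denote by $M_i$. Restoring the scale in (B.2) shows that, almost surely, (7) exists and equals

$$G_i=\ln\|\mathbf c_0^{(i)}\|+\tfrac12\ln M_i-S_i.\tag{B.3}$$

Here $S_i$ is finite and depends only on the direction of $\mathbf c_0^{(i)}$.

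Generate $\mathbf c_0$ by normalizing a standard Gaussian vector $\mathbf z$, and condition on the directions of all its blocks. The variables $\ln\|\mathbf z^{(i)}\|$ remain independent, with positive densities on $\mathbb R$. By (B.3), the active $G_i$ equal these variables plus constants and the common term $-\ln\|\mathbf z\|$. They are therefore almost surely distinct, and each is the largest with positive probability.

Finally, homogeneity gives $\mathbf c_t=\operatorname{dir}(F^t(\mathbf c_0))$. For $i\ne i_*$, we obtain

$$3^{-t}\ln(p_{it}/p_{i_*t})\longrightarrow2(G_i-G_{i_*})<0.$$

For large $t$, the ICI is the sum of these finitely many ratios $p_{it}/p_{i_*t}$. This proves (8). Inactive blocks vanish after one step. □

## C. PROOF OF THEOREM 3

Take $\mathbf c_0=\operatorname{dir}(\mathbf z)$, where $\mathbf z$ is circular Gaussian with identity covariance. Write $\mathbf z^{(i)}=\sqrt{\gamma_i}\,\mathbf u_i$ with $\|\mathbf u_i\|=1$. The $\gamma_i$ have the distribution specified in Section 3.3 and are independent of $\mathbf u=(\mathbf u_1,\ldots,\mathbf u_r)$.

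The variable $\xi_i=\ln\gamma_i$ has distribution function $H_i$ and bounded density $h_i$, where

$$h_i(\xi)=\frac{\exp(d_i\xi-e^\xi)}{(d_i-1)!},\qquad-h_i'(\xi)=(e^\xi-d_i)h_i(\xi).\tag{C.1}$$

Put $n=3^t$ and $b_{it}=(2/n)\ln\|F_i^t(\mathbf u_i)\|$. By homogeneity,

$$p_{it}=\frac{e^{nX_i}}{\sum_le^{nX_l}},\qquad X_i=\xi_i+b_{it}.\tag{C.2}$$

For $t\ge1$, inactive groups have $p_{it}=0$ and are omitted from the sums and products below. All motion inside the groups enters through the $b_{it}$, which are constants once $\mathbf u$ is given.

*The identity (10).* From (C.2), $\partial p_{it}/\partial\xi_i=np_{it}(1-p_{it})$. Integration by parts using (C.1), which is Stein's identity for the gamma law, gives

$$nE\{p_{it}(1-p_{it})\}=E\{p_{it}(\gamma_i-d_i)\}.$$

The boundary terms vanish because $p_{it}$ is bounded. Summing over $i$,

$$nE\{\chi_t\}=E\Big\{\sum_ip_{it}(\gamma_i-d_i)\Big\}\le B.\tag{C.3}$$

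Now $\gamma_i=\|\mathbf z\|^2p_{i0}$, and $\|\mathbf z\|^2$ has mean $m$ and is independent of $\mathbf c_0$. This proves (10).

*The tail bound (11).* Let $g_t$ be the difference between the two largest $X_i$, with $g_t=\infty$ if there is only one. For $s\ge0$,

$$Q(s):=\Pr\{g_t>s\mid\mathbf u\}=\sum_i\int h_i(\xi+s)\prod_{l\ne i}H_l(\xi+b_{it}-b_{lt})\,d\xi.$$

Differentiating and using (C.1),

$$-Q'(s)=\sum_iE\Big\{(\gamma_i-d_i)\,\mathbf 1\big[X_i>s+\max_{l\ne i}X_l\big]\ \Big|\ \mathbf u\Big\}\le\beta,$$

since the events in the sum are disjoint. As $Q(0)=1$, we have the first of the inequalities

$$\Pr\{g_t\le s\}\le\beta s,\qquad\mathrm{ICI}_t\le r\,e^{-3^tg_t}.\tag{C.4}$$

The second is immediate from (C.2). Together they prove (11).

*The limits (12).* By Theorem 2 and dominated convergence, the expectation in (C.3) tends to

$$C=E\{\gamma_{i_*}-d_{i_*}\}=E\{mp_{i_*0}-d_{i_*}\}\le B.$$

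For the ICI, split according to the dominant index $i$ and substitute $\sigma=n(X_i-X_l)$. This shows that $nE\{\mathrm{ICI}_t\}$ is the expectation over $\mathbf u$ of

$$\sum_{i\ne l}\int_{\mathbb R}\int_0^\infty e^{-\sigma}h_i(\xi)\,h_l\Big(\xi+b_{it}-b_{lt}-\frac\sigma n\Big)\prod_{k\ne i,l}H_k(\xi+b_{it}-b_{kt})\,d\sigma\,d\xi.$$

Each integrand is at most $e^{-\sigma}h_i(\xi)\sup h_l$. Almost surely, each active $b_{it}$ tends to a finite limit $b_i$. Dominated convergence gives

$$\lim_{t\to\infty}3^tE\{\mathrm{ICI}_t\}=E\Big\{\sum_i\int h_i(\xi)\,\frac{d}{d\xi}\prod_{l\ne i}H_l(\xi+b_i-b_l)\,d\xi\Big\}.$$

This is positive when at least two groups are active. One more integration by parts identifies it with $C$.

*Sharpness.* Take identically distributed groups as in Example 3. For either contrast, each $f_i$ is the same nonzero multiple of $\|\mathbf c^{(i)}\|^4$. Then $i_*$ maximizes $\gamma_i$, and $C=B$.

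*The bounds (9).* First, $\beta^2\le\sum_i\operatorname{Var}(\gamma_i)=m$. Next, for $0<\lambda<1$,

$$\ln E\{e^{\lambda(\gamma_i-d_i)}\}=-d_i[\lambda+\ln(1-\lambda)]\le\frac{d\lambda^2}{2(1-\lambda)}.$$

Bounding the exponential of a maximum by a sum and using Jensen's inequality,

$$\beta\le\frac{\ln(r+1)}\lambda+\frac{d\lambda}{2(1-\lambda)}.$$

The choice $1/\lambda=1+\sqrt{d/(2\ln(r+1))}$ gives (9). □

*Proof of Corollary 1.* Part (a) follows from $f_i(c)=\kappa[s_i]|c|^4$. For (b), multilinearity gives

$$8\kappa[\operatorname{Re}(cs)]=3\kappa_{22}|c|^4+4\operatorname{Re}(\kappa_{31}c^3c^*)+\operatorname{Re}(\kappa_{40}c^4).$$

On $|c|=1$, the three terms have different frequencies, so their sum vanishes identically only if all three cumulants vanish. For (c), the maximum of $m$ independent unit exponential variables has mean $\sum_{l=1}^m1/l$. □

## D. PROOF OF THEOREM 4

In this appendix and the next, we divide $f$, $F$, and $\widehat F$ by $M$. This leaves the iterations unchanged and makes $M=1$.

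**Lemma 2.** *Let $\Pi$ and $\widehat\Pi$ be orthogonal projectors, and let $\|\widehat F-F\|\le\eta$ on the sphere. Consider unit vectors satisfying*

$$\mathbf a_{t+1}=\operatorname{dir}(\Pi F(\mathbf a_t)),\qquad\widehat{\mathbf a}_{t+1}=\operatorname{dir}(\widehat\Pi\widehat F(\widehat{\mathbf a}_t)),$$

*with $\Pi F(\mathbf a_t)\ne\mathbf 0$ for all $t$. Put $\Delta=\|\widehat\Pi-\Pi\|+\eta$, using the operator norm. Then*

$$\|\widehat{\mathbf a}_t-\mathbf a_t\|\le\max\{\Delta,\|\widehat{\mathbf a}_0-\mathbf a_0\|\}\prod_{\tau<t}\frac8{\|\Pi F(\mathbf a_\tau)\|}.$$

*Proof.* For $\mathbf b\ne\mathbf 0$,

$$\|\operatorname{dir}(\mathbf a)-\operatorname{dir}(\mathbf b)\|\le2\|\mathbf a-\mathbf b\|/\|\mathbf b\|.\tag{D.1}$$

This remains true for $\mathbf a=\mathbf 0$, whichever unit vector is chosen. By (B.1), the two vectors being normalized differ by at most $\Delta+3\|\widehat{\mathbf a}_t-\mathbf a_t\|$. Since $\|\Pi F(\mathbf a_t)\|\le1$, the quantity $\max\{\Delta,\|\widehat{\mathbf a}_t-\mathbf a_t\|\}$ grows by a factor of at most $8/\|\Pi F(\mathbf a_t)\|$ in one step. □

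Let $\widehat{\mathbf R}=\widehat E\{\mathbf s\mathbf s^H\}$, which is invertible with probability tending to one. Sample whitening gives $\mathbf v=\mathbf U\widehat{\mathbf R}^{-1/2}\mathbf s$ for a unitary $\mathbf U$. Put $\widehat{\mathbf c}_t=\mathbf U^T\mathbf w_t$.

As in Appendix A, $\widehat{\mathbf c}_{t+1}=\operatorname{dir}(\widehat F(\widehat{\mathbf c}_t))$, where $\widehat F$ is formed from the sample moments of $\widehat{\mathbf R}^{-1/2}\mathbf s$. Its coefficients are smooth functions of the second and fourth sample moments of $\mathbf s$. Thus $\eta=O_P(N^{-1/2})$. The true combined vector is $(\widehat{\mathbf R}^{-1/2})^T\widehat{\mathbf c}_t$, which differs from $\widehat{\mathbf c}_t$ by $O_P(N^{-1/2})$ uniformly in $t$.

(a) Given the data, $\widehat{\mathbf c}_0$ is uniform. Let $\mathbf c_t$ be the exact orbit from this point. Its law does not depend on $N$. By Lemma 1 and Kronecker's lemma, $3^{-t}\sum_{\tau<t}\ell_\tau\to0$ almost surely under that law. Since $3^{t_N}\le3L\ln N$, Lemma 2 gives

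$$\|\widehat{\mathbf c}_{t_N}-\mathbf c_{t_N}\|\le\eta\,8^{t_N}\exp\Big(\sum_{\tau<t_N}\ell_\tau\Big)=O_P(N^{-1/2+\alpha/4}).$$

By (11), the exact orbit has $\mathrm{ICI}_{t_N}\le1/N$ except with probability at most $\beta\ln(rN)/(L\ln N)$. This bound tends to $\beta/L$, which proves (a).

(b) Let $\rho>0$ be the minimum of $\|F_i\|$ over the unit spheres of the active groups. Fix $L$ and apply the preceding argument with $\alpha=1/3$. With probability at least $1-\beta/L-o(1)$, the part of $\widehat{\mathbf c}_{t_N}$ outside some active group has norm at most $N^{-1/3}$.

Let $a_t$ be the norm of the part of $\widehat{\mathbf c}_t$ outside that group. If $a_t^2\le1/2$ and $\eta\le\rho/12$, then (6) and (B.1) give

$$a_{t+1}\le\frac{a_t^3+\eta}{2^{-3/2}\rho-\eta}\le\frac4\rho(a_t^3+\eta).$$

With probability tending to one, $(4/\rho)(N^{-1}+\eta)\le N^{-1/3}$. Induction then gives $a_t\le(4/\rho)(N^{-1}+\eta)$ for all $t>t_N$. Eventually $\tau_N>t_N$, and $L$ was arbitrary. This proves (b). □

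## E. PROOF OF THEOREM 5

*A reference process.* We compare (13) with a process whose outputs each lie exactly in one group. Start with $\Pi_1=\mathbf I$. Suppose that $\Pi_k$ projects onto $V_k=\bigoplus_iV_{ki}$, where $V_{ki}$ is a complex subspace of group $i$. Let $m_k$ be the maximum of $|f|$ on the unit sphere of $V_k$.

If $m_k>0$, set $\mathbf a_0=\operatorname{dir}(\Pi_k\mathbf z_k)$ and $\mathbf a_{t+1}=\operatorname{dir}(\Pi_kF(\mathbf a_t))$. Let $\mathbf u_k$ be the normalized projection of $\mathbf a_{T_k}$ onto its dominant group. If $m_k=0$, choose a unit vector $\mathbf u_k$ in some $V_{ki}$ by a fixed rule. In either case, put $\Pi_{k+1}=\Pi_k-\mathbf u_k\mathbf u_k^H$.

The $\mathbf u_k$ form an orthonormal basis, so exactly $d_i$ of them lie in group $i$.

Condition on $\mathbf z_1,\ldots,\mathbf z_{k-1}$ and suppose that $m_k>0$. Then $\mathbf a_0$ is uniform on the sphere of $V_k$, and $\Pi_kF$ is one quarter of the gradient of $f|_{V_k}$. Lemma 1 and (C.4) therefore apply to this stage. Each of the following conditions fails with conditional probability at most $m/q$:

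1. The projection of $\mathbf z_k$ onto $\bigoplus_{i\ \mathrm{active}}V_{ki}$ has squared norm at least $\|\mathbf z_k\|^2/q$. Indeed, this space contains a complex line, for which the failure probability is $1-(1-1/q)^{m-1}$.
2. $S\le q$. This uses Markov's inequality and $E\{S\}\le\frac12\ln(8m)\le m$.
3. $g_{T_k}>1/q$. This uses (C.4) and $\beta\le\sqrt m$.

With probability at least $1-3m^2/q=1-\delta$, all three hold at every stage with $m_k>0$. We work on this event.

Put $\Delta_k=\|\widehat\Pi_k-\Pi_k\|+\eta$. Condition 1 and (D.1) give $\|\widehat{\mathbf a}_0-\mathbf a_0\|\le2\sqrt q\,\Delta_k$. Condition 3 and (C.4) give

$$\|\mathbf a_{T_k}-\mathbf u_k\|^2\le2\,\mathrm{ICI}(\mathbf a_{T_k})\le2m\,e^{-3^{T_k}/q}.$$

By Lemma 2,

$$\|\widehat{\mathbf u}_k-\mathbf u_k\|\le2\sqrt q\,\Delta_k\prod_{t<T_k}\frac8{\|\Pi_kF(\mathbf a_t)\|}+\sqrt{2m}\,e^{-3^{T_k}/(2q)}.\tag{E.1}$$

The updates of the two projectors also give

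$$\Delta_{k+1}\le\Delta_k+2\|\widehat{\mathbf u}_k-\mathbf u_k\|.\tag{E.2}$$

*The induction step.* Set $T_0=T+mD$ and $\eta_k=\exp(-3^{T_{k-1}}/(4q))$ for $1\le k\le m+1$. Then $\Delta_1\le\eta_1$, and (14) gives $\eta_k\le\varepsilon\mu/(2q)$. Note that $q\ge12$. We claim that

$$\Delta_k\le\eta_k\ \text{ and }\ m_k\ge\mu/2\quad\Longrightarrow\quad\Delta_k+2\|\widehat{\mathbf u}_k-\mathbf u_k\|\le\eta_{k+1}.\tag{E.3}$$

Write $n=3^{T_k}$. We have $\|\Pi_kF(\mathbf a_t)\|=m_ke^{-\ell_t}$, and condition 2 gives $\sum_{t<T_k}\ell_t\le nS\le qn$. Also, $n/T_k\ge3^T/T\ge\ln(16/\mu)$. The product in (E.1) is thus at most

$$(16/\mu)^{T_k}e^{qn}\le e^{(q+1)n}.$$

The choice of $D$ gives $\eta_k\le e^{-5qn/4}\le e^{-(q+2)n}$. Since $\eta_{k+1}^2=e^{-n/(2q)}$,

$$\Delta_k+2\|\widehat{\mathbf u}_k-\mathbf u_k\|\le\big(1+4\sqrt q+2\sqrt{2m}\big)\eta_{k+1}^2\le2q\,\eta_{k+1}^2\le\eta_{k+1}.$$

This proves (E.3). By (E.2), it also gives $\Delta_{k+1}\le\eta_{k+1}$.

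(a) By (B.1), $f$ is 4-Lipschitz on the unit ball. Projecting a vector that attains $\mu_k$ onto $V_k$ shows that $m_k\ge\mu_k-4\Delta_k$. Thus $\mu_k\ge\mu$ and $\Delta_k\le\eta_k$ imply $m_k\ge\mu/2$.

The sequence $\mu_k$ is nonincreasing. Induction using (E.3) therefore gives $\|\widehat{\mathbf u}_k-\mathbf u_k\|\le\varepsilon/24$ whenever $\mu_k\ge\mu$. A unit vector within distance $a<1$ of one group's subspace has ICI at most $a^2/(1-a^2)$. This proves (a).

(b) For $k<m$, the space $V_k$ has dimension at least two. By regularity, some active $V_{ki}$ is nonzero, so $m_k\ge\nu\ge\mu$. Hence (E.3) applies at all these stages. At the last stage,

$$\|\widehat{\mathbf u}_m-\Pi_m\widehat{\mathbf u}_m\|\le\Delta_m\le\eta_m,$$

and the range of $\Pi_m$ is spanned by $\mathbf u_m$. Each $\widehat{\mathbf u}_k$ thus has ICI at most $\varepsilon$ and is dominated by the group of $\mathbf u_k$.

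(c) For each $T\ge2$, construct the reference process with $T_k=T$, and take $q=T^2$. Conditions 1 and 3 fail at some stage with probability at most $2m^2/T^2$. By the Borel–Cantelli lemma, almost surely they hold for all large $T$.

Contrast I is phase invariant, so regularity gives $|f_i(\mathbf a^{(i)})|\ge\nu\|\mathbf a^{(i)}\|^4$ for active $i$. For $\mathbf a\in V_k$, the inner product of $\mathbf a^{(i)}$ with the $i$th block of $\Pi_kF(\mathbf a)$ is $f_i(\mathbf a^{(i)})$. If $\mathbf a'$ denotes the active part of $\mathbf a$, then

$$\|\Pi_kF(\mathbf a)\|^2\ge\nu^2\sum_{i\ \mathrm{active}}\|\mathbf a^{(i)}\|^6\ge\frac{\nu^2}{m^2}\|\mathbf a'\|^6.$$

For $k<m$, condition 1 gives $\|\mathbf a_0'\|^2\ge1/q$, while $\mathbf a_t'=\mathbf a_t$ for $t\ge1$. The product in (E.1) is therefore at most $q^{3/2}(8m/\nu)^T=e^{O(T)}$.

Apply (E.1) and (E.2) for $k=1,\ldots,m-1$, starting from $\Delta_1=0$, and treat the last stage as in (b). Every output is then within $\exp(-3^T/(2T^2)+O(T))$ of the group of its reference vector. Its ICI is at most $\exp(-3^T/T^2+O(T))$, which proves (c). □

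## REFERENCES

[1] A. Hyvärinen and E. Oja, "A fast fixed-point algorithm for independent component analysis," *Neural Computation*, vol. 9, no. 7, pp. 1483–1492, 1997.

[2] S. C. Douglas, "Fixed-point algorithms for the blind separation of arbitrary complex-valued non-Gaussian signal mixtures," *EURASIP Journal on Advances in Signal Processing*, Article ID 36525, 2007.

[3] S. C. Douglas, "On the convergence behavior of the FastICA algorithm," in *Proceedings of ICA 2003*, pp. 409–414, 2003.

[4] S. C. Douglas, Z. Yuan, and E. Oja, "Average convergence behavior of the FastICA algorithm for blind source separation," in *Proceedings of ICA 2006*, pp. 790–798, 2006.

[5] M. Novey and T. Adalı, "On extending the complex FastICA algorithm to noncircular sources," *IEEE Transactions on Signal Processing*, vol. 56, no. 5, pp. 2148–2154, 2008.

[6] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, "Tensor decompositions for learning latent variable models," *Journal of Machine Learning Research*, vol. 15, pp. 2773–2832, 2014.

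[7] M. Belkin, L. Rademacher, and J. Voss, "Eigenvectors of orthogonally decomposable functions," *SIAM Journal on Computing*, vol. 47, no. 2, 2018; arXiv:1411.1420.

[8] A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv:2303.18156, 2023.

[9] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[10] J.-F. Cardoso, "Multidimensional independent component analysis," in *Proceedings of ICASSP '98*, 1998.

[11] Z. Szabó, B. Póczos, and A. Lőrincz, "Separation theorem for $\mathbb K$-independent subspace analysis with sufficient conditions," arXiv:math/0608100, 2006.

[12] C. Simon, P. Loubaton, and C. Jutten, "Separation of a class of convolutive mixtures: a contrast function approach," *Signal Processing*, vol. 81, pp. 883–887, 2001.

[13] F. J. Theis, "Towards a general independent subspace analysis," in *Advances in Neural Information Processing Systems*, vol. 19, pp. 1361–1368, 2006.

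[14] Y. Cai and P. Li, "Identification of matrix joint block diagonalization," arXiv:2011.01111, 2020.

[15] J. Kileel and J. M. Pereira, "Subspace power method for symmetric tensor decomposition," arXiv:1912.04007, 2019.

[16] E. Kofidis and P. A. Regalia, "On the best rank-1 approximation of higher-order supersymmetric tensors," *SIAM Journal on Matrix Analysis and Applications*, vol. 23, no. 3, pp. 863–884, 2002.

[17] J. H. Hubbard and P. Papadopol, "Superattractive fixed points in $\mathbb C^n$," *Indiana University Mathematics Journal*, vol. 43, pp. 321–365, 1994.

[18] S. Banach, "Über homogene Polynome in $(L^2)$," *Studia Mathematica*, vol. 7, pp. 36–44, 1938.
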